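\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\BL}{\mathcal{B}_L}
\newcommand{\mumom}{\hat{\mu}_{\mathrm{MoM}}}
\newcommand{\Wdiag}{\mathcal{W}_{\mathrm{MoU\text{-}diag}}}
\newcommand{\Wmou}{\mathcal{W}_{\mathrm{MoU}}}
\DeclareMathOperator*{\med}{med}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{When MoM meets pooled blocks:\\ A short proof of the robust Wasserstein bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
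\maketitle

\begin{abstract}
The Wasserstein distance can be estimated from samples containing outliers by replacing the expectations in its dual formulation with Medians-of-Means (MoM). The main theorem of Staerman, Laforgue, Mozharovskyi and d'Alch\'e-Buc bounds the expected error of such estimators. We give a short proof of this theorem, with its original constants and without its condition on the sample size. The proof removes the median before any probability is computed: the error of a median of block means is at most that of an ordinary mean over some union of clean blocks. What remains is a maximum of finitely many i.i.d.\ averages, which Hoeffding's lemma controls in one line. The same idea bounds the estimator built on all pairs of blocks, a case those authors left open.
\end{abstract}

\section{Introduction}

The Wasserstein distance is a standard way of comparing probability distributions in Machine Learning. Its estimation from i.i.d.\ data is well understood \cite{dudley,fg}, but one remote outlier can move the plug-in estimator arbitrarily far. One remedy is to relax the transport problem \cite{nietert}. Another, proposed by Staerman et al.\ \cite{source}, is to use the Median-of-Means (MoM) or the Median-of-$U$-statistics (MoU) in the dual formulation. Their main result, Theorem~6 in \cite{source}, bounds the expected error for any proportion of outliers below one half.

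Analyses of MoM usually count the blocks that deviate. The proof in \cite{source} imports two deviation inequalities from Laforgue et al.\ \cite{lsc}, one for MoM and one for MoU, which rest on binomial tail estimates and hold on a restricted range of confidence levels. It makes them uniform with a net and a stability lemma for the median, then recenters and integrates the tails. The general theory of MoM processes \cite{ll,lerasle} (see also \cite{lm,minsker}) smooths the count, and applies bounded differences, symmetrization and contraction. This covers heavy-tailed inliers as well, at a confidence level tied to the number of blocks. A lighter option, recently used in \cite{lovas}, takes the supremum inside each block. Here it would only give the Wasserstein rate of a single block, which is too slow for the theorem when $d\ge3$.

We \emph{average} the deviating blocks instead. Averages over subsets are a familiar tool in robust statistics. They define the resilience of Steinhardt et al.\ \cite{scv}, and the related stability condition is applied to block means by Diakonikolas et al.\ \cite{dkp}. Closest to our probabilistic step, Jain and Orlitsky \cite{jo} control pooled batches of discrete data by Hoeffding's inequality and a union bound over sub-collections. Union bounds over subsets are also a classical way to bound the tail of a median, see \textit{e.g.}\ \cite{hammami}. The net we use, and its scale, are those of \cite{source}. Our contribution has three parts:
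\begin{itemize}
\item We bound the MoM and diagonal MoU errors deterministically by Wasserstein errors of ordinary empirical measures.
\item We deduce the whole of Theorem~6 in \cite{source} from Hoeffding's lemma. No deviation inequality for MoM or MoU is used or reproved, and no tail is integrated.
\item As a by-product, we obtain a nonasymptotic bound for the MoU estimator on all pairs of blocks.
\end{itemize}

\section{Background and preliminaries}

Throughout, $\mu$ and $\nu$ are probability measures on a compact set $\cK\subset\mathbb{R}^d$ of diameter $D$, and $\mu\phi$ stands for $\int\phi\,d\mu$. A median of $z\in\mathbb{R}^K$ is a number $\med(z)$ such that at least $K/2$ coordinates are $\ge\med(z)$ and at least $K/2$ are $\le\med(z)$. Any of the usual conventions may be used when $K$ is even.

\subsection{Wasserstein Distance}

Let $\BL$ be the set of $1$-Lipschitz functions on $\mathbb{R}^d$. We only use the dual form of the $1$-Wasserstein distance:
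\[
\W(\mu,\nu)=\sup_{\phi\in\BL}(\mu\phi-\nu\phi)=\sup_{\phi\in\BL}|\mu\phi-\nu\phi|.
\]
The theorem of \cite{source} is stated in terms of the entropy constant $C_L$ of $\BL$. This is any constant such that, for every $\zeta>0$, there is a set $\Psi_\zeta\subset\BL$ with
\begin{equation}\label{eq:net}
\log|\Psi_\zeta|\le C_L^2\,\zeta^{-d}
\end{equation}
that approximates each $\phi\in\BL$ within $\zeta$, uniformly on $\cK$ and up to an additive constant. The existence of $C_L$ is due to Kolmogorov and Tikhomirov \cite{kt}. The short classical argument is recalled in Section~\ref{app:net}.

\subsection{Median-of-Means}

Given $\X=\{X_1,\dots,X_n\}$ and $K_\X\le n$, fix $K_\X$ disjoint blocks of indices of size $B_\X=\lfloor n/K_\X\rfloor$, independently of the data. Let $\overline\phi_{\X,k}$ be the mean of $\phi(X_i)$ over the $k$-th block, and use similar notation for $\Y=\{Y_1,\dots,Y_m\}$. The MoM estimator of $\mu\phi$ is $\med_k\overline\phi_{\X,k}$.

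Our one probabilistic tool concerns ordinary means. By Hoeffding's lemma \cite[Lemma~2.2]{blm}, if $A$ is the average of $\ell$ independent variables, each taking values in an interval of length $D$, then
\begin{equation}\label{eq:hoeffding}
\E\,e^{\lambda(A-\E A)}\le e^{\lambda^2D^2/(8\ell)}\qquad\text{for all }\lambda>0.
\end{equation}

\section{When MoM meets pooled blocks}

This section recalls the estimators of \cite{source} and states the two steps that lead to the theorem. We work under the following contamination model.

\begin{assumption}\label{ass:cont}
There are i.i.d.\ variables $X'_1,\dots,X'_n$ with law $\mu$ such that $X_i=X'_i$ for all but at most $n_\cO<n/2$ indices. Likewise, $\Y$ differs from an i.i.d.\ sample $Y'_1,\dots,Y'_m$ with law $\nu$ in at most $m_\cO<m/2$ places. We set $\tau_\X=n_\cO/n$ and $\tau_\Y=m_\cO/m$.
\end{assumption}

This contains the inlier/outlier model of \cite{source}: keep the inliers, and let $X'_i$ be a fresh draw from $\mu$ whenever $X_i$ is an outlier. The outliers may lie outside $\cK$, and both their values and their positions may depend on the clean samples.

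\subsection{MoM and MoU-based estimators}

\begin{definition}[\cite{source}]
The MoM error and the two MoU estimators of $\W(\mu,\nu)$ are
\begin{align*}
\W(\mumom,\mu)&=\sup_{\phi\in\BL}\big|\med_k\overline\phi_{\X,k}-\mu\phi\big|,\\
\Wdiag(\hat\mu_n,\hat\nu_m)&=\sup_{\phi\in\BL}\ \med_k\big(\overline\phi_{\X,k}-\overline\phi_{\Y,k}\big)\qquad(K_\X=K_\Y),\\
\Wmou(\hat\mu_n,\hat\nu_m)&=\sup_{\phi\in\BL}\ \med_{k,l}\big(\overline\phi_{\X,k}-\overline\phi_{\Y,l}\big).
\end{align*}
\end{definition}

The absolute value in the first line makes no difference for the midpoint median, and otherwise only strengthens the results.

For a set $S$ of blocks, let $\mu_S$ be the empirical measure of the $|S|B_\X$ clean points $X'_i$ indexed by these blocks. Define $\nu_S$ in the same way, and put
\[
\Delta_\X(r)=\max_{|S|=r}\W(\mu_S,\mu),\qquad \Delta_\Y(r)=\max_{|S|=r}\W(\nu_S,\nu).
\]
These quantities involve neither medians nor outliers.

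\subsection{Theoretical guarantees}

As in \cite{source}, the number of outliers is assumed to be sublinear.

\begin{assumption}\label{ass:growth}
For some $C_\cO\ge1$ and $\alpha_\cO\in[0,1)$, we have $n_\cO\le C_\cO^2n^{\alpha_\cO}$ and $m_\cO\le C_\cO^2m^{\alpha_\cO}$.
\end{assumption}

The first step holds for every realization of the samples.

\begin{proposition}\label{prop:pool}
Suppose that Assumption~\ref{ass:cont} holds. Write $K=K_\X$, let $q<K/2$ be an integer, and set $r=\lceil K/2\rceil-q$. If $n_\cO\le q$, then
\[
\W(\mumom,\mu)\le\Delta_\X(r).
\]
If $K_\Y=K$ and $n_\cO+m_\cO\le q$, then
\[
\big|\Wdiag(\hat\mu_n,\hat\nu_m)-\W(\mu,\nu)\big|\le\Delta_\X(r)+\Delta_\Y(r).
\]
\end{proposition}

The second step shows that maximizing over $S$ adds at most $K_\X$ to the entropy of the Lipschitz ball.

\begin{proposition}\label{prop:max}
Under Assumption~\ref{ass:cont}, for all $1\le r\le K_\X$ and $\zeta>0$,
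\[
\E\,\Delta_\X(r)\le2\zeta+D\sqrt{\frac{C_L^2\zeta^{-d}+K_\X}{2rB_\X}},
\]
and likewise for $\Y$.
\end{proposition}

Substituting the number of blocks prescribed in \cite{source} gives the theorem. For $0<\tau<1/2$, the constants of that paper are
\begin{gather*}
\Gamma(\tau)=\frac{\sqrt{1+\sqrt{2\tau}}}{\sqrt{1-2\tau}}=\frac1{\sqrt{1-\sqrt{2\tau}}},\qquad C_2(\tau)=4D\,\Gamma(\tau),\\
\kappa_1(\tau)=2+C_LC_2(\tau),\qquad \kappa_2(\tau)=2C_\cO C_2(\tau)(2/\tau)^{1/4},\qquad \kappa_3(\tau)=\sqrt\pi\,C_2(\tau)/2,
\end{gather*}
together with $\kappa=\kappa_1+\kappa_2+\kappa_3$ and $\kappa'=2\kappa_1+2\sqrt2\kappa_2+2\kappa_3$. The restriction $\tau>0$ is implicit in \cite{source}, since for $\tau=0$ there would be no blocks and $\kappa_2$ would be undefined.

\begin{theorem}[Theorem 6 of \cite{source}, for every $n$]\label{thm:main}
Suppose that Assumptions~\ref{ass:cont} and~\ref{ass:growth} hold. If $\tau_\X>0$ and $K_\X=\lceil\sqrt{2\tau_\X}\,n\rceil$, then for every $\beta\in[0,1]$,
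\begin{equation}\label{eq:main1}
\E\,\W(\mumom,\mu)\le\frac{\kappa_1(\tau_\X)}{n^{1/(d+2)}}+\frac{\kappa_2(\tau_\X)}{n^{(\beta-\alpha_\cO)/2}}+\frac{\kappa_3(\tau_\X)}{n^{\beta/2}}.
\end{equation}
In particular, when $\alpha_\cO\le d/(d+2)$,
\begin{equation}\label{eq:main2}
\E\,\W(\mumom,\mu)\le\kappa(\tau_\X)\,n^{-1/(d+2)}.
\end{equation}
When $\alpha_\cO\le d/(d+2)$, $n=m$, $0<\tau_\X+\tau_\Y<1/2$ and $K_\X=K_\Y=\lceil\sqrt{2(\tau_\X+\tau_\Y)}\,n\rceil$,
\begin{equation}\label{eq:main3}
\E\big|\Wdiag(\hat\mu_n,\hat\nu_m)-\W(\mu,\nu)\big|\le\kappa'(\tau_\X+\tau_\Y)\,n^{-1/(d+2)}.
\end{equation}
\end{theorem}

The entire proof is in Section~\ref{app:proofs}. It bounds the MoM error by $R_n(\tau_\X)$ and the diagonal error by $2R_n(\tau_\X+\tau_\Y)$ in expectation, where
\begin{equation}\label{eq:R}
R_n(\tau)=\frac{2}{n^{1/(d+2)}}+\sqrt2\,D\,\Gamma(\tau)\left(\frac{C_L}{n^{1/(d+2)}}+(2\tau)^{1/4}+\frac1{\sqrt n}\right).
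\end{equation}
Assumption~\ref{ass:growth} and the parameter $\beta$ serve only to put this bound in the form used in \cite{source}. Since $\kappa_2(\tau)$ grows as $\tau\to0$, the effect of the outliers is easier to read from \eqref{eq:R}. The lower bound on $n$ in \cite{source} came from recentering the tails, and disappears with that step.

Removing the median first also avoids a difficulty in the original argument. There, the MoM estimates of $\phi$ and of a net element $\psi$ are compared through $\|\phi-\psi\|_\infty$. The net controls this difference only on $\cK$, whereas the outliers may lie elsewhere. Here the net is applied only to measures supported on $\cK$.

\begin{remark}
Proposition~\ref{prop:pool} also transfers sharper i.i.d.\ rates. Changing one point moves $\W(\mu_S,\mu)$ by at most $D/\ell$, where $\ell=rB_\X$. This variable therefore satisfies \eqref{eq:hoeffding}, by the Laplace transform form of the bounded differences inequality \cite[proof of Theorem~6.2]{blm}. The computation of Section~\ref{app:max}, with a maximum over $S$ alone, then gives $\E\,\Delta_\X(r)\le\E\,\W(\mu_S,\mu)+D\sqrt{K_\X/(2\ell)}$ for any fixed $S$ of size $r$. The first term is $O(\ell^{-1/d})$ when $d\ge3$ \cite{fg}.
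\end{remark}

\section{Beyond diagonal blocks}

The nonasymptotic study of $\Wmou$ is left open in \cite{source}, because the pairs of blocks are dependent. For a single kernel, \cite{lsc} gives a deviation bound on a limited range of confidence levels. Pooling is deterministic, so this dependence does not affect it. The following result is not needed for Theorem~\ref{thm:main}, and is proved in Section~\ref{app:grid}.

\begin{proposition}\label{prop:grid}
Suppose that Assumption~\ref{ass:cont} holds with $\tilde\tau=\tau_\X+\tau_\Y-\tau_\X\tau_\Y\in(0,1/2)$. For $K_\X=\lceil\sqrt{2\tilde\tau}\,n\rceil$ and $K_\Y=\lceil\sqrt{2\tilde\tau}\,m\rceil$,
\[
\E\big|\Wmou(\hat\mu_n,\hat\nu_m)-\W(\mu,\nu)\big|\le\sqrt2\,\big(R_n(\tilde\tau)+R_m(\tilde\tau)\big).
\]
\end{proposition}

\section{Conclusion and perspectives}

The expectation bounds of \cite{source} follow from comparing a median with an average and applying Hoeffding's lemma once. The comparison uses no property of Lipschitz functions, so it is available for other integral probability metrics. The second step relies on the blocks being disjoint, and we have not treated the randomized, overlapping blocks also discussed in \cite{source}.

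\clearpage
\appendix
\noindent{\Large\bf Supplementary Material}

\section{Technical Proofs}\label{app:proofs}

We begin by comparing a median with an average.

\begin{lemma}\label{lem:med}
Let $z,z'\in\mathbb{R}^K$ differ in at most $q<K/2$ coordinates, and let $r=\lceil K/2\rceil-q$. Then
\[
|\med(z)|\le\max_{|S|=r}\Big|\frac1r\sum_{k\in S}z'_k\Big|.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $\med(z)\ge0$. At least $\lceil K/2\rceil$ indices satisfy $z_k\ge\med(z)$, and at least $r$ of them have $z'_k=z_k$. Average over $r$ such indices.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pool}}

Fix $\phi\in\BL$. Let $z_k=\overline\phi_{\X,k}-\mu\phi$, and let $z'_k$ be the same quantity computed on the clean sample. Each outlier affects at most one coordinate, so Lemma~\ref{lem:med} gives
\[
\big|\med_k\overline\phi_{\X,k}-\mu\phi\big|\le\max_{|S|=r}|\mu_S\phi-\mu\phi|\le\Delta_\X(r).
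\]
With $z_k=\overline\phi_{\X,k}-\overline\phi_{\Y,k}-(\mu\phi-\nu\phi)$, it gives
\[
\big|\med_k(\overline\phi_{\X,k}-\overline\phi_{\Y,k})-(\mu\phi-\nu\phi)\big|
\le\max_{|S|=r}\big|(\mu_S\phi-\mu\phi)-(\nu_S\phi-\nu\phi)\big|\le\Delta_\X(r)+\Delta_\Y(r).
\]
Take suprema over $\phi$, using $|\sup f-\sup g|\le\sup|f-g|$ in the second case. \qed

\subsection{Proof of Proposition~\ref{prop:max}}\label{app:max}

Let $V$ be the maximum of $\mu_S\psi-\mu\psi$ over $|S|=r$ and $\psi\in\Psi_\zeta$. Since $\mu_S$ and $\mu$ are probability measures on $\cK$, we have $\Delta_\X(r)\le2\zeta+V$. By \eqref{eq:net}, there are at most $2^{K_\X}|\Psi_\zeta|\le e^H$ pairs $(S,\psi)$, where $H=C_L^2\zeta^{-d}+K_\X$. For each fixed pair, $\mu_S\psi$ is an average of $rB_\X$ i.i.d.\ variables with mean $\mu\psi$ and values in an interval of length $D$. Jensen's inequality and \eqref{eq:hoeffding} yield
\[
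e^{\lambda\E V}\le\sum_{S,\psi}\E\,e^{\lambda(\mu_S\psi-\mu\psi)}\le\exp\Big(H+\frac{\lambda^2D^2}{8rB_\X}\Big).
\]
Taking logarithms and optimizing over $\lambda>0$ gives $\E V\le D\sqrt{H/(2rB_\X)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to substitute the parameters. Let $q=n_\cO$ for \eqref{eq:main1} and \eqref{eq:main2}, and $q=n_\cO+m_\cO$ for \eqref{eq:main3}. Set $\tau=q/n$ and $s=\sqrt{2\tau}\in(0,1)$. In both cases there are $K=\lceil sn\rceil\le n$ blocks, of size $B=\lfloor n/K\rfloor\ge n/(2K)$. Since $2q=s^2n\le sK$, we have $q<K/2$ and $r=\lceil K/2\rceil-q\ge(1-s)K/2$. Hence
\begin{equation}\label{eq:size}
2rB\ge\frac{(1-s)n}{2}=\frac{n}{2\Gamma(\tau)^2}.
\end{equation}
Choose $\zeta=n^{-1/(d+2)}$, so that $\zeta^{-d}/n=\zeta^2$. As $K/n\le s+1/n$, Proposition~\ref{prop:max} gives
\[
\E\,\Delta_\X(r)\le2\zeta+\sqrt2\,D\,\Gamma(\tau)\sqrt{C_L^2\zeta^2+s+1/n}\le R_n(\tau),
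\]
and the same holds for $\Y$ in the diagonal case. By Proposition~\ref{prop:pool}, the two expected errors are at most $R_n(\tau)$ and $2R_n(\tau)$ respectively.

In both cases Assumption~\ref{ass:growth} gives $\tau\le2C_\cO^2n^{\alpha_\cO-1}$, so that
\[
(2\tau)^{1/4}=(2/\tau)^{1/4}\sqrt\tau\le\sqrt2\,C_\cO(2/\tau)^{1/4}\,n^{-(1-\alpha_\cO)/2}.
\]
Since $\sqrt2D\,\Gamma(\tau)\le C_2(\tau)/2$, a term by term comparison shows that
\[
R_n(\tau)\le\frac{\kappa_1(\tau)}{n^{1/(d+2)}}+\frac{\kappa_2(\tau)}{n^{(1-\alpha_\cO)/2}}+\frac{\kappa_3(\tau)}{n^{1/2}}.
\]
This proves \eqref{eq:main1} for $\beta=1$, and decreasing $\beta$ only enlarges its right-hand side. If $\alpha_\cO\le d/(d+2)$, all three exponents are at least $1/(d+2)$, so $R_n(\tau)\le\kappa(\tau)n^{-1/(d+2)}$. This proves \eqref{eq:main2}, and also \eqref{eq:main3} because $2\kappa\le\kappa'$. \qed

\section{Additional material}

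\subsection{Proof of Proposition~\ref{prop:grid}}\label{app:grid}

Set $s=\sqrt{2\tilde\tau}$, $\gamma=(1-s)/4$, $r_\X=\lceil\gamma K_\X\rceil$ and $r_\Y=\lceil\gamma K_\Y\rceil$. The proportions of clean blocks in $\X$ and $\Y$ are at least $a=1-\tau_\X/s$ and $b=1-\tau_\Y/s$. Both numbers lie in $(1/2,1]$, because $\tau_\X,\tau_\Y\le\tilde\tau=s^2/2$. As $s<1$, we also have $ab\ge1-\tilde\tau/s=1-s/2$.

Fix $\phi\in\BL$. At most $r_\X-1<\gamma K_\X$ clean blocks satisfy $\overline\phi_{\X,k}-\mu\phi>\Delta_\X(r_\X)$, since pooling $r_\X$ of them would contradict the definition of $\Delta_\X$. Likewise, fewer than $\gamma K_\Y$ clean blocks satisfy $\nu\phi-\overline\phi_{\Y,l}>\Delta_\Y(r_\Y)$. Therefore
\[
\overline\phi_{\X,k}-\overline\phi_{\Y,l}-(\mu\phi-\nu\phi)\le\Delta_\X(r_\X)+\Delta_\Y(r_\Y)
\]
for a proportion of the pairs $(k,l)$ that is at least $(a-\gamma)(b-\gamma)>ab-2\gamma\ge1/2$. The median over $(k,l)$ thus obeys the same bound. Reversing signs and taking suprema over $\phi$, we get
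\[
\big|\Wmou(\hat\mu_n,\hat\nu_m)-\W(\mu,\nu)\big|\le\Delta_\X(r_\X)+\Delta_\Y(r_\Y).
\]
Finally, $2r_\X B_\X\ge(1-s)n/4$, which is half the lower bound in \eqref{eq:size}. Proposition~\ref{prop:max} then gives $\E\,\Delta_\X(r_\X)\le\sqrt2R_n(\tilde\tau)$, and similarly $\E\,\Delta_\Y(r_\Y)\le\sqrt2R_m(\tilde\tau)$. \qed

\subsection{The entropy constant}\label{app:net}

For completeness, we recall why a constant satisfying \eqref{eq:net} exists \cite{kt}. If $\zeta\ge D$, take $\Psi_\zeta=\{0\}$. Otherwise, enclose $\cK$ in a cube of side $D$, with a grid of mesh $h=D/\lceil2\sqrt dD/\zeta\rceil$. This grid has $M\le(4\sqrt dD/\zeta)^d$ nodes. Normalize $\phi\in\BL$ to vanish at a fixed corner, and record $\lfloor\phi(x)/h\rfloor$ at each node $x$. Adjacent entries differ by $-1$, $0$ or $1$, so there are at most $3^M$ records. Two functions with the same record differ by at most $h+\sqrt d\,h\le\zeta$ on the cube. Keeping one function per record shows that $C_L^2=(4\sqrt dD)^d\log3$ is admissible.

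\end{document}
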